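\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Proof of Stable Allocation for Multi-player Bandits in Heterogeneous Ad-Hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of an ad-hoc network must learn their channels and share them without a controller. Darak and Hanawal proposed the dSOC\_SN algorithm for this task. Their main theorem states that, in every sufficiently late time slot, the network is in a stable orthogonal configuration (SOC) with probability at least $1-2\delta$. We give a short, self-contained proof based on two facts: 1)~users err so rarely that a long quiet period occurs shortly before any late slot, and 2)~this period lasts until that slot unless an index almost coincides with a mean reward. We obtain the stated conclusion whenever no reward distribution is constant. With constant rewards the theorem as printed is false, and we prove it outside a set of slots of density zero. We also disprove the convergence rate announced with the theorem, and give instead a logarithmic bound on the number of unstable slots.
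\end{abstract}

\section{Introduction}
In an ad-hoc network, several users share a set of channels whose qualities are unknown and vary from user to user. The multi-player multi-armed bandit is a standard model for this setting. As the users cannot exchange their estimates cheaply, a natural goal is a stable orthogonal configuration (SOC). In an SOC the users occupy distinct channels, nobody has a better vacant channel, and no two users would both gain from a swap.

Darak and Hanawal \cite{DH} designed the dSOC\_SN algorithm to reach an SOC with narrowband radios. Each user ranks the channels by their upper confidence bound (UCB) indices, and the users take turns to propose swaps. Theorem~1 of \cite{DH} asserts that in each sufficiently late slot the network is in an SOC with probability at least $1-2\delta$. The difficulty is that UCB never stops exploring, so the network can leave an SOC at arbitrarily late times. One must show that this is unlikely to happen just before a prescribed slot. The contributions of this paper are the following.

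\begin{itemize}
\item We prove the theorem, for the unmodified algorithm, for all non-constant reward distributions on $[0,1]$. The proof uses no Markov chain, no network potential and no lemma from earlier analyses. Its only outside tools are Hoeffding's inequality, the strong law of large numbers and the central limit theorem.
\item The theorem cannot be proved exactly as printed, because it fails for constant rewards. For arbitrary distributions on $[0,1]$, the same proof gives its conclusion outside a set of slots of density zero.
\item The rate $O(1/\Delta_{\min}^2+K^3\log(1/\delta))$, which \cite{DH} announces alongside the theorem, fails even for non-constant rewards. We prove a finite-time bound on the number of unstable slots in its place.
\end{itemize}

Section~\ref{sec:RW} reviews earlier work and Section~\ref{sec:NM} fixes the model. Section~\ref{sec:SN} contains the algorithm, the proof and the counterexamples, and Section~\ref{sec:C} concludes. Supporting proofs are in the appendix.

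\section{Related Work}\label{sec:RW}
The closest work is that of Avner and Mannor \cite{AM1,AM2}, who introduced UCB-driven channel swapping and stated a theorem of the same form for their CSM-MAB algorithm. The outline of proof in \cite{DH} adapts their argument and imports one of their lemmas. It takes every channel to have $8\log t/\Delta_{\min}^2$ samples once $t$ is large, concludes that swaps lower a potential, and then treats an SOC as a state that is never left. UCB guarantees neither the first step nor the last, and Proposition~\ref{prop} below shows that the resulting claims are too strong. We know of no earlier complete proof of a fixed-slot guarantee for dSOC\_SN.

Our count of errors (Lemma~\ref{lem:quiet}) is the classical UCB argument of Auer, Cesa-Bianchi and Fischer \cite{ACF}, combined with the observation of \cite{AM1} that improving moves soon run out. Liu, Ruan, Mania and Jordan \cite{LRMJ} likewise trace instability back to ranking mistakes, for a different algorithm in two-sided markets. It is known that UCB plays suboptimal arms infinitely often \cite{LLWY}, and that unlucky early samples give its regret a heavy tail \cite{FG}. Our first two counterexamples use these effects.

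The step we add is the passage from a count of errors to a statement about one slot. It requires that a random walk rarely land almost exactly on a curved boundary (Lemma~\ref{lem:tie}). Under additional conditions on the steps, nonlinear renewal theory gives the limit law of the excess over such a boundary \cite{W}. We need much less and argue directly, treating discrete and continuous rewards together. The use of strict convexity is borrowed from Jarn\'ik's count of lattice points on convex curves \cite{J}.

\section{Network Model}\label{sec:NM}
There are $K\ge2$ channels and $N\le K$ users, and time is slotted. Users who transmit on the same channel in the same slot collide and observe no reward. The $s$-th collision-free transmission of user $n$ on channel $k$ yields a \emph{sample} $X_{n,k,s}\in[0,1]$. For each pair $(n,k)$ the samples are i.i.d.\ with mean $\mu_{n,k}$, and $\bar X_{n,k}(s)$ is the average of the first $s$ of them. We assume
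\[
\Delta=\Delta_{\min}:=\min_{n}\min_{j\ne k}|\mu_{n,j}-\mu_{n,k}|>0 .
\]
Bounded rewards and a positive gap are implicit in \cite{DH}, where the index is calibrated for $[0,1]$ and $T(\delta)$ is expressed through $1/\Delta_{\min}^2$.

Channel $k$ is \emph{better} than $j$ for user $n$ if $\mu_{n,k}>\mu_{n,j}$, and \emph{worse} if $\mu_{n,k}<\mu_{n,j}$. An SOC is an injective allocation $\pi:[N]\to[K]$ such that no user has a better vacant channel and no two users each find the other's channel better. This is the notion of stability of \cite{AM1} and of the introduction of \cite{DH}. Section~III of \cite{DH} also phrases it as the absence of a switch or swap that lowers the potential $\sum_n|\{k:\mu_{n,k}>\mu_{n,\pi(n)}\}|$. The two phrasings agree when a swap needs the consent of both users. Proposition~\ref{prop}(c) deals with the other reading, in which a swap may harm one of them.

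\section{Static Network: Algorithm and Analysis}\label{sec:SN}

\subsection{dSOC\_SN Algorithm}
We recall the two phases of the algorithm of \cite{DH}. Fix $\delta\in(0,1)$.

\subsubsection{Random Hopping (RH) Phase}
This phase lasts
\begin{equation}\label{eq:trh}
T_{rh}=\left\lceil\frac{\log(\delta/K)}{\log(1-1/(4K))}\right\rceil
\end{equation}
slots. In each slot a user transmits on a uniformly random channel, until she first avoids a collision. She then locks on that channel and keeps transmitting on it. It becomes her \emph{reserved} channel, and we say that she \emph{holds} it. The phase \emph{succeeds} if all users lock on distinct channels.

\subsubsection{Channel Switching Phase}
Let $S_{n,k}(u)$ be the number of samples of channel $k$ that user $n$ has taken before slot $u$. Her index is
\[
Q_{n,k}(u)=\bar X_{n,k}(s)+\sqrt{\frac{2\log u}{s}},\qquad s=S_{n,k}(u),
\]
with the value $+\infty$ if $s=0$. She \emph{prefers} $k$ if its index exceeds that of her reserved channel. A comparison may read the indices at any slot of the current master block up to the decision, and our results hold for every fixed convention.

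Time is divided into one hot switching (OHS) blocks. Each consists of $K$ master blocks (MBs), and each MB consists of $K$ sub-blocks of two slots. The collision signaling of \cite{DH} implements the following rules.
\begin{itemize}
\item[R1.] In the first sub-block of an MB, every user samples her reserved channel.
\item[R2.] In the $k$-th MB, the holder of channel $k$, if any, is the \emph{master}. She requests the channels she prefers, one per remaining sub-block, until a request is granted. A request is granted if the channel is vacant or its holder prefers $k$. The resulting switch or swap is called a \emph{move}.
\item[R3.] A refused request gives the master one sample of the requested channel. All other samples are taken on reserved channels, a vacant channel being reserved as soon as it is requested.
\end{itemize}
The network is in an SOC at slot $t$ if the RH phase succeeded and the allocation $\pi_t$ of reserved channels is an SOC.

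\subsection{Analysis}
A set $E$ of positive integers has density zero if $|E\cap[1,T]|=o(T)$.

\begin{thm}\label{thm}
Suppose that no reward distribution is constant. For every $\delta\in(0,1)$, with $T_{rh}$ as in \eqref{eq:trh}, there is a finite $T(\delta)$ such that for all $t\ge T_{rh}+T(\delta)$,
\[
\Pr\{\text{the network is in an SOC at slot }t\}\ge1-2\delta .
\]
For arbitrary reward distributions, the same holds for all such $t$ outside a set $E$ of density zero that depends only on the distributions.
\end{thm}

Fix the target slot $t$, and put $L=\log t$ and $m=9L/\Delta^2$. Let $G_t$ be the event that $|\bar X_{n,k}(s)-\mu_{n,k}|\le\sqrt{L/s}$ for all $n,k$ and all $s\le t$. Hoeffding's inequality \cite{H} states that $\Pr\{|\bar X_{n,k}(s)-\mu_{n,k}|\ge x\}\le2e^{-2sx^2}$ for $x>0$. Hence $G_t$ fails with probability at most $2NK/t$. On $G_t$, for $\sqrt t<u\le t$,
\begin{equation}\label{eq:ucb}
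\mu_{n,k}<Q_{n,k}(u)\le\mu_{n,k}+3\sqrt{L/S_{n,k}(u)} .
\end{equation}

A user makes an \emph{error} if she requests or accepts a channel worse than her own. An OHS block is \emph{quiet} if it contains no error and no move. Finally, let
\[
q_{n,k}(s)=\bar X_{n,k}(s)+\sqrt{2L/s}
\]
be the index with the clock stopped at $t$. Let $R_t$ be the event of a \emph{near tie}, namely that
\[
\mu_{n,j}\le q_{n,k}(s)\le\mu_{n,j}+L^{-3}
\]
for some $s\ge1$ and some $n,j,k$ with $\mu_{n,k}<\mu_{n,j}$. Both $G_t$ and $R_t$ depend only on the reward sequences, and not on what the users do.

The proof uses three lemmas, each proved in the appendix.

\begin{lemma}\label{lem:rh}
The RH phase succeeds with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:quiet}
If the RH phase succeeds and $G_t$ holds, then all but at most $(2NK\lceil m\rceil+1)(NK+1)$ of the OHS blocks contained in $(\sqrt t,t]$ are quiet.
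\end{lemma}

\begin{lemma}\label{lem:tie}
There is a set $E$ of density zero, empty if no reward distribution is constant, such that $\Pr\{R_t\}\to0$ as $t\to\infty$ outside $E$.
\end{lemma}

{\em Proof of Thm.~\ref{thm}:}
Suppose that the RH phase succeeds, $G_t$ holds and $R_t$ does not. We show that $\pi_t$ is an SOC once $t$ exceeds a deterministic threshold. In particular, with $\beta=3\sqrt L\,t^{-1/6}$, we may assume $\beta+2t^{-1/4}\le L^{-3}<\Delta$.

\emph{A long quiet run occurs.} The window $[t-\sqrt t,t]$ contains at least $\sqrt t/(2K^2)-2$ OHS blocks. By Lemma~\ref{lem:quiet}, only $O(\log t)$ of them are not quiet. So it contains a run of at least $t^{1/3}+1$ consecutive quiet blocks. Let $B$ be the last block of the run and $\pi$ the allocation during it. Fix a user $n$ and put $j=\pi(n)$. By R1 she has sampled $j$ at least $t^{1/3}$ times before $B$. Thus, for every slot $u$ from the start of $B$ up to $t$,
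\[
\mu_{n,j}<Q_{n,j}(u)\le\mu_{n,j}+\beta .
\]

\emph{All comparisons are then correct.} If $k$ is better than $j$, then $Q_{n,k}(u)>\mu_{n,j}+\Delta>Q_{n,j}(u)$ at all these slots.

Let $k$ be worse than $j$, and let $s$ be the value of $S_{n,k}$ at the start of $B$. By R3 it keeps this value until the next error or move. User $n$ is master once in $B$, has no request granted, and does not request $k$. Hence $Q_{n,k}(v)\le Q_{n,j}(v)$ at some slot $v$ of $B$, and in particular $s\ge1$. Since $L-\log v\le2/\sqrt t$,
\[
q_{n,k}(s)\le Q_{n,k}(v)+2t^{-1/4}\le\mu_{n,j}+L^{-3}.
\]
There is no near tie, so in fact $q_{n,k}(s)<\mu_{n,j}$. As long as the count equals $s$ and $u\le t$, we therefore have
\[
Q_{n,k}(u)\le q_{n,k}(s)<\mu_{n,j}<Q_{n,j}(u).
\]
So from the start of $B$ up to slot $t$, until an error or move has occurred, each user prefers exactly her better channels.

\emph{The allocation is stable and stays fixed.} Every user was master in $B$ and no request was granted, so $\pi$ is an SOC by R2. A first error or move after $B$ and by slot $t$ would be decided by correct comparisons. Correct comparisons produce no error, and in an SOC they produce no move. Hence $\pi_t=\pi$.

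By Lemma~\ref{lem:rh}, for large $t$ the probability of not being in an SOC is at most $\delta+2NK/t+\Pr\{R_t\}$. By Lemma~\ref{lem:tie}, this is at most $2\delta$ for all large $t\notin E$.\hfill\IEEEQED

The count of quiet blocks also gives an explicit bound.

\begin{cor}\label{cor}
Let the reward distributions be arbitrary and $t\ge T_{rh}^2$. With probability at least $1-\delta-2NK/t$, the network is in an SOC in all but $O(N^2K^4\log t/\Delta^2)$ slots of $(\sqrt t,t]$. The implied constant is absolute.
\end{cor}

{\em Proof:} Suppose that the RH phase succeeds and $G_t$ holds. Call a quiet block \emph{settled} if every user begins it with more than $m$ samples of her reserved channel. By R1, at most $NK(m+1)$ quiet blocks are not settled. In a settled block, \eqref{eq:ucb} shows that every user prefers all her better channels. As there is no move, the allocation is an SOC. Now apply Lemma~\ref{lem:quiet}, noting that a block has $2K^2$ slots and that at most two blocks are cut by the ends of the interval.\hfill\IEEEQED

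\subsection{Limits of the Guarantee}
Theorem~\ref{thm} becomes false if one drops the set $E$, adds the announced rate, or allows swaps without consent. The examples are in the appendix.

\begin{prop}\label{prop}
\mbox{}
\begin{itemize}
\item[(a)] There is a network with constant rewards that, at infinitely many slots, is outside an SOC with probability at least $1/2$. Thus \cite[Thm.~1]{DH} fails for $\delta<1/4$.
\item[(b)] There is a network with non-constant rewards for which every valid $T(\delta)$ is $\Omega(\delta^{-1/12})$ as $\delta\to0$.
\item[(c)] There is a network with constant rewards, and a set of slots of positive upper density, such that at each of these slots some swap lowers the potential with probability at least $1/27$.
\end{itemize}
\end{prop}

\section{Conclusions}\label{sec:C}
The convergence of dSOC\_SN follows from a pigeonhole argument and one fact about a single reward sequence. A long quiet period occurs shortly before any late slot, and only a near tie can end it before that slot. This proves the theorem of \cite{DH} for non-constant rewards, and gives a corrected form for constant rewards. The true order of $T(\delta)$ remains open, although it is at least polynomial in $1/\delta$ for some networks. We have not treated the dynamic networks of \cite{DH}, nor stability against swaps without consent when no reward is constant.

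\appendix
\subsection*{\textbf{Proof of Lemma 1}}
In any slot the other users occupy at most $K-1$ channels. So, whatever the past, an unlocked user locks with probability at least $1/K$. Some user remains unlocked with probability at most $N(1-1/K)^{T_{rh}}\le\delta$. A locked user keeps transmitting, so nobody else can lock on her channel.\hfill\IEEEQED

\subsection*{\textbf{Proof of Lemma 2}}
Suppose that user $n$ holds $j$ and prefers a worse channel $k$ at slot $u$. By \eqref{eq:ucb},
\[
\mu_{n,k}+3\sqrt{L/S_{n,k}(u)}>\mu_{n,j}\ge\mu_{n,k}+\Delta,
\]
so $S_{n,k}(u)<m$. After such an error she samples $k$, either in the same MB (R3) or at the start of the next (R1). Hence the pair $(n,k)$ causes errors in at most $2\lceil m\rceil$ MBs, and at most $2NK\lceil m\rceil$ MBs contain an error. In a stretch of MBs without errors, users move only to better channels, so the stretch contains at most $NK$ moves. The bound follows.\hfill\IEEEQED

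\subsection*{\textbf{Proof of Lemma 3}}
It suffices to treat one triple $(n,j,k)$. Put $d=\mu_{n,j}-\mu_{n,k}>0$ and $Z_s=s(\bar X_{n,k}(s)-\mu_{n,k})$, and assume $L\ge1$. A near tie at $s$ means that
\begin{equation}\label{eq:tie}
0\le Z_s/s+\sqrt{2L/s}-d\le L^{-3}.
\end{equation}

\emph{Constant rewards.} Here $Z_s=0$. We put into $E$ every $t$ for which \eqref{eq:tie} has a solution. For such $t$ we have $s\le2L/d^2$, and so $\log t=d^2s/2+O(L^{-2})$. An interval $[T,2T]$ thus involves $O(1)$ values of $s$, and each contributes $O(T/\log^2T)$ values of $t$. These $t$ have density zero.

\emph{Non-constant rewards.} A near tie forces $\sqrt{2L/s}\le2$, that is, $s\ge L/2$. By the strong law, $\sup_{s\ge L/2}|Z_s|/s\to0$ almost surely. So, with probability $1-o(1)$, every solution of \eqref{eq:tie} lies in $J=[L/d^2,3L/d^2]$. Put
\[
f(s)=ds-\sqrt{2Ls},\qquad \eta=3/(dL)^2 .
\]
Say that $Z$ \emph{hits} at an integer $s\in J$ if $|Z_s-f(s)|\le\eta$. A solution of \eqref{eq:tie} in $J$ is a hit, so it suffices to show that the probability $p$ of a hit tends to zero. On $J$ we have
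\begin{equation}\label{eq:f}
f'\ge d/4,\qquad f''\ge d^3/(15L).
\end{equation}
Let $\alpha(s)=\sup_x\Pr\{|Z_s-x|\le1\}$. The steps have positive variance, so $\alpha(s)\to0$ by the central limit theorem.

Fix an integer $r\ge1$, and take $L$ so large that $r<L/d^2$ and $4\eta<d^3/(15L)$. Let $Z'$ be the walk obtained by resampling the first $r$ steps of $Z$ independently. Given the later steps, the two walks are independent and identically distributed. By the Cauchy--Schwarz inequality,
\[
p^2\le\Pr\{\text{both $Z$ and $Z'$ hit}\}.
\]
On $J$ we have $Z'_s=Z_s+D$, where $D=Z'_r-Z_r$ satisfies $|D|\le r$ and $\Pr\{|D|\le1\}\le\alpha(r)$.

Condition on the first $r$ steps of both walks, and suppose that $|D|>1$. As $2\eta<1$, the walks cannot hit at the same $s$. If $Z$ hits at $s$ and $Z'$ hits at $s+i$ with $i\ge1$, then
\[
|Z_s-f(s)|\le\eta\quad\text{and}\quad Z_{s+i}-Z_s\in I_{s,i},
\]
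where $I_{s,i}$ is the closed interval of radius $2\eta$ about $f(s+i)-f(s)-D$. These two events are independent. The first has probability at most $\alpha_L:=\max_{s\in J\cap\mathbb Z}\alpha(s-r)$. The second has probability $\nu_i(I_{s,i})$, where $\nu_i$ is the law of a sum of $i$ steps.

Fix $i$ and let $s$ vary with $s,s+i\in J$. By \eqref{eq:f}, the centers of the intervals $I_{s,i}$ increase by more than $4\eta$ at each step, so the intervals are disjoint. They also lie in $[di/4-r-1,\infty)$. Therefore
\[
\sum_{i\ge1}\sum_s\nu_i(I_{s,i})\le C_r:=\sum_{i\ge1}\nu_i\bigl([di/4-r-1,\infty)\bigr).
\]
The constant $C_r$ does not depend on $L$, and it is finite by Hoeffding's inequality. The case in which $Z'$ hits at $s$ and $Z$ at $s+i$ is symmetric. Hence
\[
p^2\le\alpha(r)+2C_r\alpha_L .
\]
Let $L\to\infty$, so that $\alpha_L\to0$, and then let $r\to\infty$.\hfill\IEEEQED

\subsection*{\textbf{Proof of Proposition 1}}
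(a) Take one user and two channels with constant rewards $1$ and $0$. The only SOC puts her on channel 1. With probability $1/2$ she locks on channel 1, and the run is then deterministic. If she eventually stayed on channel 1, her count for channel 2 would stop growing. Its index would tend to infinity while that of channel 1 tends to 1, so she would move. Thus in this run she holds channel 2 at infinitely many slots.

(b) Take one user. Let channel 1 be Bernoulli with mean $3/4$, and let channel 2 be uniform on $\{1/2,2/3\}$. Again the only SOC puts her on channel 1. Let $t=2\lceil T_{rh}+T(\delta)\rceil$, which tends to infinity as $\delta\to0$, and let $r=\lceil8L\rceil+16$. With probability $4^{-r}/2$, she locks on channel 2 and the first $r$ samples of channel 1 are zero.

On this event, $Q_{1,1}(u)\le1/2<Q_{1,2}(u)$ whenever $u\le t$ and $8L\le S_{1,1}(u)\le r$. An OHS block has eight slots. So within 16 slots of the count reaching $\lceil8L\rceil$, she is on channel 2 and stays there until $t$. Hence $S_{1,1}(t)\le r$, and by R1 she holds channel 1 in only $O(L)$ slots up to $t$. For large $t$, averaging over $[t/2,t]$ gives a slot at which she holds channel 2 with probability at least $4^{-r}/4\ge t^{-12}$, since $8\log4<12$. Thus $2\delta\ge t^{-12}$. The claim follows because $T_{rh}=O(\log(1/\delta))$.

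(c) Take $N=K=3$. Users 1 and 2 have constant rewards $(1,\frac12,0)$, and user 3 has $(\frac12,1,0)$. Whenever user 3 holds channel 3, a swap with the holder of channel 2 lowers the potential by one. With probability $1/27$, each user $n$ draws channel $n$ in the first slot, and the run is then deterministic. Suppose, for a contradiction, that in this run the slots at which user 3 holds channel 3 have density zero. Write $S_n$ for $S_{n,3}$.

Here $G_t$ always holds. By the proof of Corollary~\ref{cor}, $[t/2,t]$ contains a settled block when $t$ is large. In that block, user 3 either holds channel 3 with more than $m$ samples, or declines to request it, so that its index is at most $3/2$. In both cases, for large $t$,
\begin{equation}\label{eq:explore}
S_3(t)\ge\tfrac12\log t .
\end{equation}

Call user $n$ \emph{sated} at slot $u$ if $S_n(u)\ge8\log u$. Channel 3 then has her lowest index, so she neither requests nor accepts it, and she gives it up on request. In particular, refusals give user 3 only $O(\log t)$ samples of channel 3 by slot $t$, and so $S_3(t)=o(t)$. With \eqref{eq:explore}, this shows that for each large $u$ she samples channel 3 at some slot $v\ge u+6$ with $\log v=o(u)$.

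If $\min\{S_1(u),S_2(u)\}\ge8\log(2v)$, then users 1 and 2 are sated throughout $[u,2v]$. As an MB has six slots, the sample at $v$ cannot then come from a refusal. So user 3 holds channel 3 at $v$ and keeps it until $2v$, which is impossible for large $u$. Hence $\min\{S_1(u),S_2(u)\}=o(u)$.

Channel 3 is never vacant, so R1 gives $S_1(u)+S_2(u)+S_3(u)\ge u/6-O(1)$. Thus, for large $u$, one of users 1 and 2 has a count of at least $u/7$ and the other has $o(u)$. Counts grow by at most one per slot, so eventually the larger count always belongs to the same user. She is sated from some time on, and so cannot regain channel 3 after losing it. Her count is unbounded, so she holds it forever. She would grant any request for it, so user 3 stops sampling it. This contradicts \eqref{eq:explore}.\hfill\IEEEQED

\end{document}
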